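# The Curse of Dimensionality in ℓ∞-Adversarial Training Persists at Every Attack Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Against Euclidean attacks, adversarial training of a shallow network fits separated data at polynomial cost. Against $\ell_\infty$-attacks, the known guarantees are exponential in the input dimension $d$. We show that no polynomial guarantee exists at any fixed attack radius, and we identify the correct exponent. Let the classes be $\delta$ apart, let the radius be $\epsilon$, and put $L=\lfloor\delta/2\epsilon\rfloor$. On worst-case datasets of at most $d$ points, one-hidden-layer networks and kernel models need size $\exp(\Omega(d^{1/(2L)}))$ to beat the zero function by a constant in robust absolute or square loss. Conversely, unless $\delta/2\epsilon$ is an integer, adversarial training of a randomly initialized ReLU network fits any polynomial number of separated points with width and number of steps $\exp(\tilde O(d^{1/(2L)}))$. For margin losses, we prove a superpolynomial lower bound at every radius.

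## 1 Introduction

Since the work of Madry et al. (2018), adversarial training has been the standard defense against adversarial examples. It alternates between attacking the training points and taking a gradient step on the attacked points. A basic question is how large the network must be for this procedure to fit the training set.

Gao et al. (2019) analyzed it for over-parameterized networks. They allow arbitrary perturbation sets, provided that those of differently labeled points are disjoint. Their argument needs a function in the tangent kernel space that is uniformly close to the label on every perturbation set. The resulting width and running time are exponential in $d$, and they left open whether this can be improved.

Zhang et al. (2020) obtained polynomial bounds for Euclidean attacks on pairwise separated points of the sphere. They detect each ball with a polynomial of a single inner product. This does not apply to the cubes of an $\ell_\infty$-attack, and enclosing the cubes in balls shrinks the admissible radius by a factor $\sqrt d$. The question thus remained open for the most common attack model.

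In image datasets, the $\ell_\infty$-distance between classes is several times the usual attack radius (Yang et al., 2020). One could hope that a large enough constant ratio makes the problem polynomial. We prove that it does not. Our results are the following.

- For the absolute and square losses, we prove a size lower bound of $\exp(\Omega(d^{1/(2L)}))$, where $L=\lfloor\delta/2\epsilon\rfloor$. It holds for one hidden layer with arbitrary activations, and for every fixed feature map, including tangent kernels of any depth.
- We show that adversarial training from a Gaussian initialization attains this exponent on every separated dataset of polynomial size, unless $\delta/2\epsilon$ is an integer.
- For margin losses, such as the hinge and logistic losses, we prove a superpolynomial lower bound at every fixed radius.

A smaller radius therefore lowers the exponent in steps, through $1/2,1/4,1/6,\dots$, but never removes the curse of dimensionality.

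**Related Literature.** Robust memorization by deep networks needs only polynomially many parameters (Li et al., 2022; Egosi et al., 2025; Kim et al., 2025). The exponential bounds of Li et al. (2022) concern robust generalization, and depth separations such as that of Eldan & Shamir (2016) concern continuous distributions. Ours concern a training set of at most $d$ points.

Our lower bounds apply Markov's inequality as Nisan & Szegedy (1994) did for the OR function. The case $L=1$ is close to the disjointness bounds of Razborov (2003) and Sherstov (2011). The nested construction is what reaches small radii. For margin losses we add the doubling argument of Beigel (1994), and doubly exponential scales like those of Andoni et al. (2008). The upper bound compares counts at thresholds $2\epsilon$ apart, an idea from the nearest neighbor structure of Indyk (2001). It ends with the online-learning view of Gao et al. (2019).

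## 2 From Adversarial Training to Robust Interpolation

The input space is $X=[-1,1]^d$. We fix $0<2\epsilon<\delta<1$. Constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\delta$, $\epsilon$ and the integer $L$ of each statement.

**Robust loss.** An attack may replace a training point $x_i$ by any point of the cube $C_i=\{x\in X:\|x-x_i\|_\infty\le\epsilon\}$.

**Definition 1.** A dataset $S=(x_i,y_i)_{i\le n}$ in $X\times\{\pm1\}$ is *$\delta$-separated* if $\|x_i-x_j\|_\infty\ge\delta$ whenever $y_i\ne y_j$. The *robust loss* of $f$ is
$$R_S(f)=\frac1n\sum_{i=1}^n\sup_{x\in C_i}|f(x)-y_i|.$$

The zero function has robust loss $1$. By Jensen's inequality, the robust square loss is at least $R_S(f)^2$.

**Size of a model.** We consider two families.

**Definition 2.** A *shallow network* is a finite sum $f(x)=\sum_j\sigma_j(w_j\cdot x)$, with Borel functions $\sigma_j$ and arbitrary $w_j\in\mathbb R^d$. Its *size* is $\sum_j\sup_{x\in X}|\sigma_j(w_j\cdot x)|$.

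A *fixed-feature model* is $f(x)=\langle\theta,\phi(x)\rangle$, where $\phi$ is a bounded map from $X$ to a Hilbert space that does not depend on the data. Its *size* is $\|\theta\|\sup_X\|\phi\|$.

**Size bounds the cost of training.** A ReLU network of width $k$ with parameters bounded by $B$ has size at most $kB^2(d+1)$. A fixed-feature model trained from zero on a $1$-Lipschitz loss, for $T$ steps with learning rate $\eta$, has size at most $T\eta\sup\|\phi\|^2$. Any polynomial guarantee for these quantities would thus give a model of polynomial size.

**Deeper networks have no difficulty.** The function
$$g_i(x)=\Big(1-\frac1{\delta-2\epsilon}\sum_k(|x_k-x_{ik}|-\epsilon)_+\Big)_+$$
is $1$ on $C_i$ and $0$ on every cube of the other class. So $1-2(1-\sum_{i:y_i=1}g_i)_+$ has zero robust loss, with three hidden layers and $O(nd)$ neurons. The obstruction below comes from shallowness, or from keeping the features fixed.

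## 3 Estimating the Size of a Robust Model

### 3.1 Core Idea: One Point with Many Moves

This subsection gives only the intuition. Suppose that a point $x$ can be moved in $G$ independent ways, and that every nonempty combination of moves lands where $f\approx-1$. If $f$ is affine, the effects of the moves add up, as in the linear explanation of adversarial examples (Goodfellow et al., 2015). Their total is bounded, so their average is $O(1/G)$, and $f(x)\approx-1$ too.

Along suitably randomized moves, a model of size $W$ behaves like a polynomial of degree $\log W$. The average effect is then $O(\log^2W/G)$. So the value $-1$ spreads one move, of length about $2\epsilon$, outside the negative cubes.

Nesting this construction $L$ times uses about $G^L$ coordinates and carries the value $-1$ over a distance $2L\epsilon$. It reaches a positive cube once $2L\epsilon>\delta-2\epsilon$. A model that fits both labels must therefore have $\log^2W\gtrsim G\approx d^{1/L}$.

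### 3.2 Formal Statements for Every Radius

**Theorem 3 (Lower Bound for Regression Losses).** *Let $L\ge1$ be an integer with $\epsilon>\delta/(2L+2)$, and let $d$ be large enough.*

*(a) There is a $\delta$-separated dataset $S$ of at most $d$ points such that, for all $W\ge1$, every shallow network of size at most $W$ satisfies*
$$R_S(f)\ \ge\ 1-C\,\frac{\log^2(dW)}{d^{1/L}}.\tag{1}$$

*(b) There is a finite family $(S_a)$ of $\delta$-separated datasets of at most $d$ points with the following property. For every feature map $\phi$ and all models $f_a=\langle\theta_a,\phi\rangle$ of size at most $W$, the average of $R_{S_a}(f_a)$ over $a$ satisfies (1).*

Theorem 3 uses the fact that the loss penalizes overshooting the label. Without that penalty, we obtain a weaker bound that is still superpolynomial.

**Theorem 4 (Lower Bound for Margin Losses).** *Let $L\ge2$ be an integer with $\epsilon>\delta/(2L+2)$, and let $d$ be large enough. There is a $\delta$-separated dataset of at most $d$ points on which every shallow network with $y_if\ge1$ on every $C_i$ has size at least*
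$$d^{\,c\,(\log d/\log\log d)^{1/(L-1)}}.$$
*For every feature map, there is such a dataset for its fixed-feature models.*

Both theorems are proved in Appendix A.

**Remarks.**

- The family in Theorem 3(b) does not depend on $\phi$. So for a random feature map, such as a network linearized at initialization, a single dataset is hard in expectation. Any fixed preprocessing, such as lifting the inputs to a sphere, can be included in $\phi$.
- A robust hinge or logistic loss below $1/(4n)$ forces a margin of $3/4$ on every cube. For these losses, Theorem 4 thus excludes size bounds polynomial in $d$, $n$ and the inverse target loss.
- As in Gao et al. (2019), only points with different labels must be separated. Our hard datasets use overlapping cubes within a class.

## 4 Reaching the Bound by Adversarial Training

### 4.1 Core Idea: Some Scale Has a Small Ratio

For two points with different labels, count the coordinates in which they differ by at least $2l\epsilon$. This count falls from $d$ at $l=0$ to at least $1$ at $l=L$. At some scale, it therefore drops by a factor of at most $G=d^{1/L}$.

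After subsampling at that scale, one threshold test is certain to fire and only about $G$ tests can fire. We detect this event with a polynomial of degree about $\sqrt G$, and use it to discard candidate training points until a single label remains. The difficulty is that we do not know *which* $G$ tests can fire. Lemma 9 resolves it.

### 4.2 Formal Statements for Random ReLU Networks

Let $f_\theta(x)=k^{-1/2}\sum_{j\le k}\theta_j(w_j\cdot x+b_j)_+$, with independent $w_j\sim\mathcal N(0,I/d)$ and $b_j\sim\mathcal N(0,1)$. We train $\theta$, starting from zero. At each step, an arbitrary attack returns points $\tilde x_i\in C_i$. We then take a subgradient step on the *attacked loss* $\frac1n\sum_i|f_\theta(\tilde x_i)-y_i|$.

**Theorem 5 (Convergence of Adversarial Training).** *Let $L\ge1$ be an integer with $\epsilon<\delta/(2L)$. Let $S$ be $\delta$-separated, with $n,d\ge2$, let $\alpha\in(0,1)$, and put*
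$$M=\Big\lceil\exp\big(C\,d^{1/(2L)}\log^8(nd/\alpha)\big)\Big\rceil.$$
*For every width $k\ge M$, the following holds with probability at least $0.9$. For every attack, the first $M$ iterates with learning rate $c\alpha/d$ have average attacked loss at most $\alpha$. They all have size at most $M$, in both senses of Definition 2.*

With the worst-case attack, some iterate has $R_S\le\alpha$. Theorems 3 and 5 together give the exponent.

**Corollary 6 (Exact Exponent).** *Suppose that $\delta/2\epsilon$ is not an integer, and let $L=\lfloor\delta/2\epsilon\rfloor$. Fix $\alpha\in(0,1)$ and $p\ge1$. Let $W^*(d)$ be the least size with which shallow networks reach robust loss $\alpha$ on every $\delta$-separated dataset of at most $d^p$ points. Then*
$$\log W^*(d)=\tilde\Theta\big(d^{1/(2L)}\big),$$
*where $\tilde\Theta$ hides powers of $\log d$ and constants depending on $\delta,\epsilon,\alpha,p$.*

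The upper bound uses only random features, while the lower bound allows any hidden layer. So training the hidden layer cannot improve the worst-case exponent.

## 5 Conclusion

For shallow networks and fixed features, the polynomial guarantees known for Euclidean adversarial training do not extend to $\ell_\infty$-attacks on class-separated data, at any fixed radius. For the absolute loss, the logarithm of the necessary size is $d^{1/(2\lfloor\delta/2\epsilon\rfloor)}$ up to logarithmic factors, and adversarial training attains it.

Three points remain open. When $\delta/2\epsilon$ is an integer, our bounds give the two neighboring exponents. For margin losses, we have not determined the exact growth rate. Finally, our lower bounds do not exclude narrow networks with extremely large weights.

## A Proofs

All distances between points are in $\ell_\infty$.

### A.1 Tools for the Lower Bounds

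We first reduce both model families to trigonometric sums on a lattice. We then make Section 3.1 precise.

For an integer $m\ge2$, put $s=(L+1)(m-1)$, $q=\lfloor4s/\delta\rfloor$ and $h=4/q$. As $m\to\infty$, we have $hs\to\delta$ and $h(m/2+L+1)\to\delta/(2L+2)<\epsilon$. Fix $m$ such that
$$\delta\le hs\le1,\qquad h(m/2+L+1)\le\epsilon.\tag{2}$$

A *template* is a labeled list $(u_i,y_i)$ of points of $\mathbb R^{d'}$, with $d'\le d/2$, that has two properties. All coordinates lie in one interval of length $s$. Any two points with different labels differ by exactly $s$ in some coordinate.

A *trigonometric sum* is a real-valued function $g(u)=\sum_jc_je^{\mathrm i\omega_j\cdot u}$ on $\mathbb Z^{d'}$. Its *mass* is $\sum_j|c_j|$.

**Lemma 7.** *Every template yields a $\delta$-separated dataset $S$ and a finite family $(S_a)$ of $\delta$-separated datasets, all with the labels of the template, such that the following holds.*

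*(a) For each shallow network $f$ of size at most $W$, there is a trigonometric sum $g$ of mass at most $CdW$ such that, if $u\in\mathbb Z^{d'}$ is within $m/2+L$ of $u_i$, then $g(u)$ is an average of values of $f$ on the $i$-th cube of $S$.*

*(b) For all models $f_a=\langle\theta_a,\phi\rangle$ of size at most $W$, there is a trigonometric sum $g$ of mass at most $W$ such that, for the same $u$, $g(u)$ is the average over $a$ of a value of $f_a$ on the $i$-th cube of $S_a$.*

*Proof.* (a) Multiply the template by $h$, translate it into $[-1/2,1/2]^{d'}$, and pad with zeros. This gives $S$.

Constant terms of $f$ are already trigonometric sums. For the other terms, normalize $\|w_j\|_1=1$, set $\sigma_j=0$ outside $[-1,1]$, and put $A_j=\sup|\sigma_j|$. Let $\zeta$ be uniform on $[-h,h]^d$, and let $\bar\sigma_j(t)=\mathbb E\,\sigma_j(t+w_j\cdot\zeta)$.

Some coordinate of $w_j$ has modulus at least $1/d$. So $w_j\cdot\zeta$ has an independent summand that is uniform on an interval of length at least $2h/d$. Hence $\bar\sigma_j$ is $(A_jd/h)$-Lipschitz. It is also bounded by $A_j$ and supported in $[-2,2]$. By Cauchy–Schwarz and Parseval's identity for the derivative, its $4$-periodic extension has Fourier coefficients of total modulus at most $A_j(1+2d/h)$.

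Let $g(u)$ be the sum of these Fourier series at the image $x$ of $u$. If $u$ is within $m/2+L$ of $u_i$, then $x+\zeta\in C_i$ by (2), and $g(u)=\mathbb Ef(x+\zeta)$.

(b) Let $\mathrm{tri}(t)=\operatorname{dist}(t,4\mathbb Z)-1$. Let $\Gamma(u)\in X$ list the values $\mathrm{tri}(hu_k)$ and $\mathrm{tri}(hu_k-1)$ for all $k$, padded with zeros. The map $\Gamma$ is $h$-Lipschitz and $q$-periodic in each coordinate. On any interval of length $hs\le1$, one of $\mathrm{tri}(\cdot)$ and $\mathrm{tri}(\cdot-1)$ is affine with slope $\pm1$. So $S_a=(\Gamma(u_i+a),y_i)_i$ is $\delta$-separated for every $a\in(\mathbb Z/q\mathbb Z)^{d'}$.

Put $g(u)=\mathbb E_a\langle\theta_a,\phi(\Gamma(u+a))\rangle$, which has the required values. Its Fourier coefficients on this finite group are $\langle\hat\theta(\omega),\widehat{\phi\circ\Gamma}(\omega)\rangle$. By Cauchy–Schwarz and Parseval's identity, their moduli sum to at most $W$. ∎

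**The tree.** Take a tree of depth $L$ whose leaves are coordinates. The children of each internal node are grouped into *slots* of $m$ children. The number of slots depends only on the depth. Let $\mathbf 1_v$ indicate the leaves below $v$. For a non-root node $v$, define the move
$$z_v=m\mathbf 1_v-\sum_{v'\text{ in the slot of }v}\mathbf 1_{v'}.$$
For an internal node $u$, let $Z(u)$ consist of the sums of moves of its children that use at most one child per slot. Put $\mathcal P(\mathrm{root})=\{0\}$. For a child $v$ of $u$, put
$$\mathcal P(v)=\{x+z:\ x\in\mathcal P(u),\ z\in Z(u)\text{ uses }z_v\}.$$

Let $j(k,u)$ be the depth of the last common ancestor of the leaf $k$ and the node $u$. Define the vectors
$$c_u(k)=(m-1)\,j(k,u)+\tfrac m2-1,\qquad o(k)=-\tfrac m2.$$
By induction on the depth, a point of $\mathcal P(u)$ equals $(m-1)j(k,u)$ at the leaves $k$ below $u$. At the other leaves, it lies in $(m-1)j(k,u)+\{-1,0,m-1\}$. Therefore
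$$\mathcal P(u),\text{ and }\mathcal P(u)+Z(u)\text{ for internal }u,\text{ lie within }m/2\text{ of }c_u.\tag{3}$$
Also, $0$ is within $m/2$ of $o$. All coordinates of $o$ and of the $c_u$ lie in $[-m/2,\,s-m/2]$, and $c_v(v)-o(v)=s$ for every leaf $v$.

**Smoothing.** Suppose that the coordinates are the leaves of one or several such trees. Define
$$\bar g(x)=\mathbb E\,g\Big(x+\sum_{v\text{ non-root}}\xi_v\mathbf 1_v\Big),$$
where the $\xi_v$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. This noise moves each coordinate by at most $L$. So at lattice points within $m/2$ of $u_i$, the value of $\bar g$ is an average of the values described in Lemma 7.

**Lemma 8.** *Let $g$ have mass at most $2^D$, where $D\ge1$ is an integer. Let $x$ be a lattice point and $u$ a node with $G$ slots. Form $z^t\in Z(u)$ by letting each slot, independently with probability $t$, contribute the move of a uniformly chosen member. Put $F(t)=\mathbb E\,\bar g(x+z^t)$. Then, for a uniformly chosen child $v$ of $u$,*
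$$\big|\mathbb E_v\,\bar g(x+z_v)-\bar g(x)\big|\le\frac{8mD^2}{G}\Big(1+\max_{[0,1]}|F|\Big).$$

*Proof.* The function $F$ is a polynomial. We first show that $|F|\le2^D$ on the complex disc $|t|\le1/(2m)$. It suffices to prove the bound $1$ for a single character $e^{\mathrm i\omega\cdot x}$.

Let $\omega_v\in[-\pi,\pi]$ be congruent to $\omega\cdot\mathbf 1_v$ modulo $2\pi$. Smoothing multiplies the character by $\prod_v\cos^2(\omega_v/2)$. Fix a slot of $u$, and let $\Omega=\sum\omega_v^2$ over its members. Their smoothing factors have product at most $e^{-\Omega/4}$.

The random move of this slot contributes the factor $1+t(\mathbb E_ve^{\mathrm i\vartheta_v}-1)$, where $\vartheta_v=m\omega_v-\sum_{v'}\omega_{v'}$ and $v,v'$ range over the slot. We have $\mathbb E_v\vartheta_v=0$ and $\mathbb E_v\vartheta_v^2\le m\Omega$. So this factor has modulus at most $1+|t|m\Omega/2\le e^{\Omega/4}$. Multiplying over the slots proves the claim.

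By Cauchy's estimates, the Taylor polynomial of $F$ of degree $D$ is within $\sum_{k>D}2^{D-k}=1$ of $F$ on $[0,1/(4m)]$. Markov's inequality states that $\max|p'|\le(2D^2/\lambda)\max|p|$ for a polynomial $p$ of degree $D$ on an interval of length $\lambda$. Hence $|F'(0)|\le8mD^2(1+\max_{[0,1]}|F|)$. Finally, $F'(0)=G\,(\mathbb E_v\bar g(x+z_v)-\bar g(x))$. ∎

### A.2 Proof of Theorem 3

Use one tree, with $G=\lfloor(d/2)^{1/L}/m\rfloor$ slots at every internal node. It has $B\le d/2$ leaves. The template consists of $(c_v,-1)$ for each leaf $v$, and of $B$ copies of $(o,+1)$.

Take $g$ from either part of Lemma 7. Then $g+1$ has mass at most $2^D$, with $D=O(\log(dW))$. Put $\kappa=8mD^2/G$. We may assume $L\kappa\le1$, since otherwise (1) is trivial. Define
$$\beta(u)=1+\max_{x\in\mathcal P(u)}|\bar g(x)+1|.$$

Fix an internal node $u$ and a point $x$ attaining this maximum. Let $\bar\beta$ be the average of $\beta$ over the children of $u$. We apply Lemma 8 to $g+1$.

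Conditionally on $z^t\ne0$, choose uniformly one of the children $v$ used by $z^t$. By symmetry, $v$ is uniform among all children of $u$, and $x+z^t\in\mathcal P(v)$. Therefore $1+|F(t)|\le\max(\beta(u),\bar\beta)$ on $[0,1]$. The lemma gives
$$\beta(u)-\bar\beta\le\kappa\max(\beta(u),\bar\beta),\qquad\text{and so}\qquad\bar\beta\ge(1-\kappa)\beta(u).$$
Iterating down the tree, the average of $\beta$ over the leaves is at least $(1-L\kappa)\beta(\mathrm{root})$.

Let $R_+$ and $R_-$ be the mean robust losses on the two classes, also averaged over $a$ in case (b). By (3) and Lemma 7, the average of $\beta$ over the leaves is at most $1+R_-$. Likewise $|\bar g(0)-1|\le R_+$, so that $\beta(\mathrm{root})\ge3-R_+$. Thus
$$1+R_-\ge(1-L\kappa)(3-R_+)\ge3-3L\kappa-R_+.$$
The robust loss $(R_++R_-)/2$ is therefore at least $1-\frac32L\kappa$, which gives (1). ∎

### A.3 Proof of Theorem 4

**Step 1: The template.** For a small constant $c_0$, put
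$$\rho=\Big\lfloor c_0\Big(\frac{\log d}{\log\log d}\Big)^{1/(L-1)}\Big\rfloor,\quad D=\Big\lfloor\frac\rho2\log_2d\Big\rfloor-1,\quad T=2D+4,\quad K=16mLD^2.$$
We build a tree level by level. Let $N_l$ be the number of nodes at depth $l$. The *price* of a node is $p_0=1$ at the root, and $p_l=2LTN_l$ at depth $l\ge1$. A node at depth $l<L$ receives $Kp_l^\rho$ slots.

Then $p_1=2LTmK=O(D^3)$, and $p_{l+1}=mKp_l^{\rho+1}\le p_l^{\rho+2}$ for $l\ge1$. Since $\log p_1=O(\log\log d)$, a small enough $c_0$ gives $p_L\le\sqrt d$.

Use $T$ blocks of coordinates, each being the leaves of a copy of this tree. Call a sequence of internal nodes *affordable* if the product of its prices is at most $\sqrt d$. For every $j\le T$, every affordable sequence $(u_1,\dots,u_{j-1})$ and every leaf $v$, the template contains
$$(c_{u_1},\dots,c_{u_{j-1}},c_v,o,\dots,o)\qquad\text{with label }(-1)^j.$$
Two points with different $j$ differ by exactly $s$ at the leaf of the later one. The dimension is $TN_L\le d/2$.

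The inverse prices of all internal nodes of the tree sum to at most $1+1/(2T)$. So there are at most $\sqrt d\,(1+1/(2T))^T\le2\sqrt d$ affordable sequences of each length. The template thus has at most $2TN_L\sqrt d\le d$ points.

**Step 2: Forcing growth.** Suppose that a shallow network has margin $1$ on $S$, or that fixed-feature models have margin $1$ on all the $S_a$. Take $g$ from Lemma 7. Then $y_i\bar g\ge1$ at every lattice point within $m/2$ of the $i$-th template point.

Assume for contradiction that $g$ has mass at most $2^D$. Then
$$V(x):=1+|\bar g(x)|\le2^{D+1}\le d^{\rho/2}.\tag{4}$$

Start at $x=0$ and process the blocks in order. Before block $j$, we maintain three properties:

1. $x$ vanishes on blocks $j,\dots,T$;
2. on each block $i<j$, it is within $m/2$ of $c_{u_i}$ for an internal node $u_i$;
3. $V(x)\ge2^r\prod_{i<j}\mathrm{price}(u_i)^\rho$, where $r$ is the number of blocks not skipped so far.

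By property 3 and (4), the sequence $(u_i)$ is affordable.

If $(-1)^j\bar g(x)>0$, skip block $j$ and let $u_j$ be its root. Otherwise, for a node $u$ of block $j$, let $P_u\in\mathcal P(u)$ be the sum of the moves on the path from the root to $u$. For each leaf $v$, the point $x+P_v$ is within $m/2$ of a template point with label $(-1)^j$. Hence, for a uniform leaf $v$,
$$|\mathbb E_v\,\bar g(x+P_v)-\bar g(x)|\ge V(x).$$

Telescope this difference along a uniform path from the root to a leaf. There is then an internal node $u$ for which the left side of Lemma 8, at the point $x+P_u$, is at least $V(x)/L$. The lemma yields $z\in Z(u)$ with
$$V(x+P_u+z)\ge\frac{K\,\mathrm{price}(u)^\rho}{8mLD^2}\,V(x)=2\,\mathrm{price}(u)^\rho\,V(x).$$
Move to this point and set $u_j=u$. By (3), the three properties still hold.

No two consecutive blocks are skipped. So at the end $V\ge2^{D+2}$, which contradicts (4). The mass of $g$ therefore exceeds $2^D$, and the size exceeds $2^D/(Cd)\ge d^{c\rho}$. ∎

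### A.4 Proof of Theorem 5

Put $\ell=\log(nd/\alpha)$. We first solve a Boolean version of the problem. We then pass to a polynomial in $x$, to random features, and to the training algorithm.

**Step 1: A Boolean problem.** Let $\Delta=\delta/L>2\epsilon$. Choose an integer $w$ such that $\gamma=\Delta/w$ satisfies $2\gamma\le\Delta-2\epsilon$. Introduce one bit $b_{k,t}$ for each coordinate $k$ and each threshold $t\in\gamma\mathbb Z\cap[-1,1]$. There are $N=O(d)$ bits.

Associate with $x_i$ the subcube $Q_i\subset\{0,1\}^N$ defined by
$$b_{k,t}=1\ \text{ if }t\le x_{ik}-\epsilon-\gamma,\qquad b_{k,t}=0\ \text{ if }t\ge x_{ik}+\epsilon.$$
A *line* consists of the bits with a given $k$ and a given $t$ modulo $\Delta$, ordered by $t$. There are $wd$ lines, each with $O(1)$ bits. A bit is a *conflict* of $i$ and $j$ if $Q_i$ and $Q_j$ fix it to opposite values. We use two facts.

- (B1) On each line, $Q_i$ has some ones, then at most one free bit, then some zeros. Indeed, the free thresholds lie in an open interval of length $2\epsilon+\gamma\le\Delta$.
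- (B2) If $y_i\ne y_j$, then some line contains $L$ conflicts. Indeed, if $x_{jk}\ge x_{ik}+\delta$, then all thresholds in $[x_{ik}+\epsilon,\,x_{jk}-\epsilon-\gamma]$ are conflicts. This interval has length at least $(L-1)\Delta+\gamma$.

Put $G=(wd)^{1/L}$. A *literal* states the value of one bit. It is *sure* for $i$ if it holds on all of $Q_i$, and *possible* for $i$ if it holds somewhere on $Q_i$. A *conjunction* is the indicator that several literals hold, and its *width* is their number.

**Lemma 9.** *Let $\mathcal Z$ be a nonempty family of at most $n$ subsets of $[r]$, each of size at most $s$, and let $T\subset[r]$. There is a signed sum $\nu$ of at most $(r+1)^{\log_2n}$ conjunctions, each of width at most $(2s+1)(1+\log_2n)$, such that*
$$\nu(u)=\prod_{k\in T}(1-u_k)$$
*for every $u\in\{0,1\}^r$ supported in a member of $\mathcal Z$.*

*Proof.* Let $H$ consist of the elements of $T$ that lie in more than half of the members. Then $|H|\le2s$. We have the identity
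$$\prod_{k\in T}(1-u_k)=\prod_{k\in H}(1-u_k)\cdot\Big(1-\sum_{k\in T\setminus H}u_k\prod_{k'\in T\setminus H,\ k'<k}(1-u_{k'})\Big).$$
The $k$-th summand matters only if $u_k=1$. In that case, $u$ is supported in a member that contains $k$, and at most half of the members do. Drop the summand if there is no such member. Otherwise, apply the lemma recursively to its inner product and to this subfamily.

The recursion has depth at most $\log_2n$. Each level multiplies the number of terms by at most $r+1$ and adds at most $2s+1$ to the width. ∎

**Step 2: Discarding candidates.** Call $I\subset[n]$ *mixed* if both of its label classes $I_+$ and $I_-$ are nonempty. In that case, put
$$\Phi(I)=1+\ln(|I_+||I_-|),\qquad\mu(A)=\frac{|A\cap I_+|}{|I_+|}+\frac{|A\cap I_-|}{|I_-|}.$$
Otherwise, put $\Phi(I)=0$.

A *split* of a mixed set $I$, with *progress* $\vartheta\in(0,1]$, is a finite family of real functions $\varphi_\beta$ on $\{0,1\}^N$ and of sets $I_\beta\subset I$ such that
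$$\sum_\beta\varphi_\beta=1,\qquad\varphi_\beta=0\text{ on }Q_i\text{ for all }i\in I\setminus I_\beta,\qquad\mu(I\setminus I_\beta)\ge\vartheta.$$
The last condition implies $\Phi(I_\beta)\le\Phi(I)-\vartheta$. The functions $\varphi_\beta$ may take negative values.

**Lemma 10.** *For some $\Lambda=O(\ell^2)$, every mixed set has a split with progress $\vartheta\ge c/(\sqrt G\,\ell^2)$ such that:*

*(i) the $\varphi_\beta$ are signed sums of conjunctions, $e^{O(\ell^2)}$ in total, of width $O(G\vartheta^2\ell^4)$;*

*(ii) $\sum_\beta|\varphi_\beta|\le e^{\Lambda\vartheta}$ on all of $\{0,1\}^N$.*

*Proof.* For a literal $\lambda$, let $\kappa(\lambda)$ be the $\mu$-mass of the indices for which $\lambda$ is impossible.

For a pair in $I_+\times I_-$, let $n_l$ count the lines with at least $l$ conflicts. The *type* of the pair is the least $l\ge1$ with $n_l\ge G^{L-l}$. By (B2), it is at most $L$. Fix a type $l$ shared by at least a fraction $1/L$ of the pairs.

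*Case $l\ge2$.* Call $\lambda$ *useful* if $\kappa(\lambda)\ge1$. Call the literal "$b_p=1$" *far from $i$* if $Q_i$ has at least $l$ zeros at positions $\le p$ of the line of $p$. Call "$b_p=0$" *far from $i$* if $Q_i$ has at least $l$ ones at positions $\ge p$.

By (B1), if a literal far from $i$ is possible for $j$, then its line contains at least $l-1$ conflicts of $i$ and $j$. A pair of type $l$ has $n_{l-1}<G^{L-l+1}$. So for such a pair, at most $CG^{L-l+1}$ literals far from $i$ are possible for $j$.

Now consider a line with at least $l$ conflicts, say with zeros for $i$ and ones for $j$. Let $p'<p$ be its first and last conflicts. The literal "$b_p=1$" is far from $i$ and sure for $j$. The literal "$b_{p'}=0$" is far from $j$ and sure for $i$. By (B1), no index makes both possible. Since $\mu(I)=2$, one of the two is useful.

Every pair of type $l$ can thus be ordered as $(i,j)$ so that at least $G^{L-l}/2$ useful literals are far from $i$ and sure for $j$. By averaging, a single $i$ plays the first role for a set of indices $j$ of mass at least $1/(2L)$.

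Keep each useful literal far from this $i$ independently with probability $G^{l-L}$. Each such $j$ keeps a sure literal with probability at least $1-e^{-1/2}>1/3$. It keeps more than $6CG$ possible literals with probability at most $1/6$. Hence there are useful literals $\lambda_1,\dots,\lambda_r$ and a set $A$ of mass at least $\vartheta:=1/(12L)$ such that every $j\in A$ has at least one sure and at most $6CG$ possible literals among them.

Let $u\in\{0,1\}^r$ list the truth values of these literals. Apply Lemma 9 with $T=[r]$ to the sets of literals possible for each $j\in A$. Then $\nu(0)=1$, and $\nu(u)=0$ on $Q_j$ for every $j\in A$.

Let $u^{(k)}$ be $u$ with all coordinates after the $k$-th set to zero. Define
$$\varphi_0=\nu(u),\qquad\varphi_k=\nu(u^{(k-1)})-\nu(u^{(k)})\quad(1\le k\le r).$$
Let $I_0=I\setminus A$, and let $I_k$ consist of the indices for which $\lambda_k$ is possible. The functions sum to $\nu(0)=1$, and $\varphi_k$ vanishes unless $\lambda_k$ holds. This is a split with constant progress. It uses $e^{O(\ell^2)}$ conjunctions of width $O(G\ell)$, so (i) and (ii) hold.

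*Case $l=1$.* For each bit, designate as *heavy* one of its two literals with the larger $\kappa$. A pair of type $1$ has at least $cN/G$ conflicts. At each conflict, the heavy literal is sure for one member of the pair and impossible for the other.

There is a class such that, for a fraction $1/(2L)$ of all pairs, the member in that class is the sure one at half of the conflicts or more. A fraction $1/(4L)$ of the indices $j$ of that class then have a fraction $1/(4L)$ of the other class as such partners. For each of these $j$,
$$\sum_{\lambda\text{ heavy and sure for }j}\kappa(\lambda)\ge cN/G.$$

The nonzero values of $\kappa$ lie in $[1/n,2]$, which is covered by $O(\ell)$ dyadic intervals. So there are $\tau\le1$ and a set $A$ with $\mu(A)\ge c/\ell$ with the following property. Let $\mathcal H$ be the set of heavy literals with $\kappa\in[\tau,2\tau]$. Then each $j\in A$ has at least $\pi N$ sure literals in $\mathcal H$, where $\pi=c/(G\tau\ell)$.

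A literal $\lambda\in\mathcal H$ is sure for a mass $\kappa(\neg\lambda)\le2\tau$ of indices. Double counting gives $\mu(A)\pi N\le2\tau N$, and hence
$$\tau^2\ge c/(G\ell^2).\tag{5}$$

Draw $\lceil\tau/\pi\rceil$ independent uniform bits, and keep their heavy literals if they lie in $\mathcal H$. Each $j\in A$ gets a sure literal with probability at least $1-e^{-\tau}\ge\tau/2$. So some outcome $\lambda_1,\dots,\lambda_r$ contains a sure literal for every index in a set $A'$ of mass at least $\vartheta:=c\tau/\ell\le\tau$.

Let $\varphi_k$ indicate that $\lambda_k$ is the first literal to hold, and let $I_k$ consist of the indices for which $\lambda_k$ is possible. Let $\varphi_0$ indicate that none holds, and let $I_0=I\setminus A'$. This is a split with progress $\vartheta$, and $\sum_\beta|\varphi_\beta|=1$. By (5), we have $\vartheta\ge c/(\sqrt G\ell^2)$. The width is $r\le1+\tau/\pi=O(G\tau^2\ell^2)=O(G\vartheta^2\ell^4)$. ∎

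**Step 3: A Boolean polynomial.** If $I$ is not mixed, let $F_I$ be its common label, or $0$ if $I$ is empty. Otherwise, take the split of Lemma 10 and put $F_I=\sum_\beta\varphi_\beta F_{I_\beta}$. By induction, $F_I=y_i$ on $Q_i$ for every $i\in I$, and $|F_I|\le e^{\Lambda\Phi(I)}$ everywhere.

A conjunction of width $s$ is uniformly within $\eta$ of a polynomial of degree $O(\sqrt{s\log(1/\eta)})$, for $\eta\le1/3$ (Buhrman et al., 1999). Put $\Phi_0=1+2\ln n$ and
$$\eta_0=\frac{\alpha}{8\Phi_0}\,e^{-(\Lambda+1)\Phi_0}=e^{-O(\ell^3)}.$$
By (i), each split has polynomial approximations $\tilde\varphi_\beta$, of degree $O(\vartheta\sqrt G\ell^{3.5})$, with $\sum_\beta|\tilde\varphi_\beta-\varphi_\beta|\le\eta_0\vartheta$. By (ii), $\sum_\beta|\tilde\varphi_\beta|\le e^{\Lambda\vartheta}+\vartheta\le e^{(\Lambda+1)\vartheta}$.

Define $\tilde F_I$ by the same recursion with the $\tilde\varphi_\beta$. Writing $\Phi=\Phi(I)$, we claim that $|\tilde F_I-F_I|\le\eta_0\Phi e^{(\Lambda+1)\Phi}$. Indeed, by induction,
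$$|\tilde F_I-F_I|\le e^{(\Lambda+1)\vartheta}\,\eta_0(\Phi-\vartheta)e^{(\Lambda+1)(\Phi-\vartheta)}+\eta_0\vartheta\,e^{\Lambda(\Phi-\vartheta)}\le\eta_0\Phi e^{(\Lambda+1)\Phi}.$$

Along each branch, the progress sums to at most $\Phi_0$. So the multilinear form $p$ of $\tilde F_{[n]}$ has degree at most $K=O(\sqrt G\ell^{4.5})$. It is within $\alpha/8$ of $y_i$ on each $Q_i$, and it is bounded by $e^{O(\ell^3)}$ on $\{0,1\}^N$.

Call the sum of the moduli of the coefficients of a polynomial its *weight*. By Möbius inversion, $p$ has weight at most $W_0=(2N+1)^Ke^{O(\ell^3)}$.

**Step 4: A polynomial in $x$.** Let $\psi:\mathbb R\to[0,1]$ vanish on $(-\infty,0]$ and equal $1$ on $[\gamma,\infty)$. For $x\in C_i$, independent bits with means $\psi(x_k-t)$ lie in $Q_i$ almost surely. By multilinearity,
$$f_1(x)=p\big((\psi(x_k-t))_{k,t}\big)$$
is within $\alpha/8$ of $y_i$ on $C_i$.

We approximate $f_1$ by truncating in total degree, in the spirit of Sherstov (2013). Let $J=\lceil\log_2(8\cdot5^KW_0/\alpha)\rceil$ and $H=\sum_{j\le J+1}1/j$. Choose $\psi$ to be the distribution function of a sum of $J+1$ independent variables, the $j$-th of which is uniform on $[0,\gamma/(jH)]$. Then $\psi\in C^J$, and $\|\psi^{(j)}\|_\infty\le j!\,(2H/\gamma)^j$ for $j\le J$.

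Jackson's theorem (Cheney, 1966) approximates any $g\in C^j[-1,1]$ by a polynomial of degree $r\ge j$, with error at most
$$\frac{(\pi/2)^j\,\|g^{(j)}\|_\infty}{(r+1)r\cdots(r-j+2)}.$$
Put $r_0=1+\lceil4\pi H/\gamma\rceil$. Each function $\psi(\cdot-t)$ is then within $4^{-j}$, on $[-1,1]$, of a polynomial of degree $r_0j$, for $0\le j\le J$. For $j=0$ we take the zero polynomial. Successive differences give
$$\psi(\cdot-t)=\sum_{j=1}^{J+1}e_j,\qquad\|e_j\|_\infty\le5\cdot4^{-j},$$
where $e_j$ is a polynomial of degree at most $r_0j$ for $j\le J$.

Expand each monomial of $p$ in these pieces, and keep the terms whose indices sum to at most $J$. For one monomial, the discarded terms total at most $2^{-J}(\sum_{j\ge1}5\cdot2^{-j})^K=2^{-J}5^K$. We obtain a polynomial $f_2(x)=\sum_\beta c_\beta x^\beta$ that is within $\alpha/8$ of $f_1$ on $X$. Its degree is at most
$$D=r_0J=O(\sqrt G\ell^{6.5}).$$
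By its Chebyshev expansion, a univariate polynomial of degree $r$ that is bounded by $1$ on $[-1,1]$ has weight at most $3^{r+1}$. So $f_2$ has weight at most $W_0\,3^{D+K}(5/3)^K=e^{O(D)}$.

**Step 5: Random features.** Representations of the following kind are standard (see Allen-Zhu et al., 2019). Put $E=D\log(dD)=O(\sqrt G\ell^{7.5})$, and note that $\log(1/\alpha)=O(E)$. For $w\sim\mathcal N(0,I/d)$, define
$$P_w(t)=\sum_\beta c_\beta\,\frac{d^{|\beta|/2}}{|\beta|!}\,\mathrm{He}_\beta(\sqrt d\,w)\,t^{|\beta|},$$
where $\mathrm{He}_\beta$ is a product of monic Hermite polynomials. Gaussian integration by parts gives $\mathbb E\,P_w(w\cdot x)=f_2(x)$. Let $Q(w)$ be the weight of $P_w$. Hypercontractivity gives $\|\mathrm{He}_\beta\|_{L^4}\le3^{|\beta|/2}\sqrt{\beta!}$, and so $\|Q\|_{L^4}\le e^{O(E)}$.

Let $R=C\sqrt E$. Let $\chi$ be a $C^2$ function with values in $[0,1]$ and with derivatives bounded by an absolute constant, equal to $1$ on $[-R,R]$ and to $0$ outside $[-R-1,R+1]$. Put $f_3(x)=\mathbb E\,(\chi P_w)(w\cdot x)$. For $x\in X$, the Gaussian variable $w\cdot x$ has variance at most $1$. By Hölder's inequality, for $C$ large,
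$$|f_3(x)-f_2(x)|\le\|Q\|_{L^2}\,\big(\mathbb E|w\cdot x|^{4D}\big)^{1/4}\,\mathbb P(|w\cdot x|>R)^{1/4}\le e^{O(E)-R^2/8}\le\alpha/8.$$

Every compactly supported $C^2$ function satisfies $g(t)=\int g''(-b)(t+b)_+\,db$. Therefore
$$f_3(x)=\mathbb E\big[a(w,b)\,(w\cdot x+b)_+\big],\qquad a(w,b)=\sqrt{2\pi}\,e^{b^2/2}\,(\chi P_w)''(-b).$$
The coefficient $a$ vanishes for $|b|>R+1$, so $|a|\le Q(w)e^{O(E)}$. Hence $A^2:=\mathbb E[a^2(1+\|w\|_2^2+b^2)]\le e^{O(E)}$.

Set $\theta^*_j=a(w_j,b_j)/\sqrt k$. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991) give, with independent random signs $\varsigma_j$,
$$\mathbb E\sup_X|f_{\theta^*}-f_3|\le\frac4k\,\mathbb E\Big\|\sum_j\varsigma_j\,a(w_j,b_j)\,(w_j,b_j)\Big\|_1\le4A\sqrt{\frac{d+1}k}.$$
So for $k\ge M$, with probability at least $0.9$, we have
$$\sup_X|f_{\theta^*}-f_3|\le\frac\alpha8,\qquad\|\theta^*\|^2\le e^{O(E)},\qquad\frac1k\sum_j(\|w_j\|_1+|b_j|)^2\le B^2:=Cd.$$
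Adding the four errors, $f_{\theta^*}$ is within $\alpha/2$ of $y_i$ on every $C_i$.

**Step 6: Training.** Each attacked loss is convex and $B$-Lipschitz in $\theta$, and it is at most $\alpha/2$ at $\theta^*$. Take the learning rate $\eta=\alpha/(2B^2)$. By the regret bound for online gradient descent (Zinkevich, 2003), the average attacked loss over $M$ steps is at most
$$\frac\alpha2+\frac{\|\theta^*\|^2}{2\eta M}+\frac{\eta B^2}2\le\alpha.$$
Every iterate satisfies $\|\theta\|\le M\eta B$. By Cauchy–Schwarz, its size in both senses is at most $B\|\theta\|\le M$. ∎
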